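# Trajectory-Based Rewards in Corruption Robust Offline RLHF: The Price Is a Factorization Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mandal, Nika, Kamalaruban, Singla and Radanović gave guarantees for offline reinforcement learning from human feedback (RLHF) in linear MDPs when an $\varepsilon$-fraction of the data is corrupted. They treated three coverage assumptions and rewards that add up over the $H$ steps, leaving trajectory-based rewards open. We show how far each guarantee extends. Under uniform coverage, every bounded reward admits a suboptimality gap linear in $\varepsilon$. Under a bounded generalized coverage ratio, every non-additive reward has an instance whose gap does not vanish, even on clean data.

Our main result concerns a relative condition number $\alpha$. Cut the trajectory at a step and write the reward as a centered prefix-by-suffix matrix $A$. For every known reward, every $\varepsilon$ and every $\alpha\ge36$, the minimax gap against covered Markov policies is, within a factor $O(H)$, the maximum over cuts of
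$$\min_Q\ \|A-Q\|_\infty+\sqrt{\alpha\varepsilon}\,\gamma_2(Q),$$
where $\gamma_2$ is the factorization norm used in communication complexity. Learning the reward from preferences adds $O(\sqrt{\alpha\varepsilon})$. We also prove a version for history-dependent optimal policies, and show that the worst-case gap in feature dimension $d$ is $\Theta(\min\{1,H\sqrt{\alpha d\varepsilon}\})$.

## 1 Introduction

Raters in RLHF judge complete trajectories. They may care whether a total exceeds a threshold, or whether the end of an answer agrees with its beginning. Such judgments are not sums of per-step rewards, and the theory of offline RLHF on clean data allows for them [ZUK+24].

Mandal et al. [MNK+24] studied offline RLHF with corrupted feedback and corrupted trajectories. They assume additive rewards in a linear MDP and give one guarantee for each of three notions of coverage. Their conclusion proposes trajectory-based rewards as a further direction and points to the difficulty of planning. We ask a question that remains when computation is free: *which trajectory-based rewards can be optimized from corrupted data under these coverage assumptions, and at what cost?*

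| Coverage | Rate in $\varepsilon$ stated in [MNK+24] | Lower bound | Upper bound |
|---|---|---|---|
| Uniform ($\xi$) | $\varepsilon^{1-o(1)}$ | | $O(H\varepsilon/\xi)$ |
| Relative condition number ($\alpha$): given reward, Markov target | $\varepsilon^{1/4}$ | $\Omega(\max_h\Gamma_h)$ | $O(\sum_h\Gamma_h)$ |
| Relative condition number ($\alpha$): worst reward, any target | $\varepsilon^{1/4}$ | $\Omega(\min\{1,H\sqrt{\alpha d\varepsilon}\})$ | $O(H\sqrt{\alpha d\varepsilon})$ |
| Generalized coverage ratio ($\nu$) | $\varepsilon^{1/2}$ | positive at $\varepsilon=0$ for every non-additive reward | |

*Table 1: The second column is for additive rewards. The last two columns are our bounds for trajectory-based rewards in $[0,1]$. The quantity $\Gamma_h$ is the expression in the abstract at cut $h$.*

Our results are as follows.

1. **Uniform coverage.** Additivity can be dropped while keeping a gap linear in $\varepsilon$ (Theorem 3.2).
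2. **Low relative condition number.** We construct a hard instance for every reward, and prove an upper bound that matches it within a factor $O(H)$ (Theorems 4.2 and 4.3). The lower bound holds when the reward is known and every policy is covered. The factorization norm is bounded for Lipschitz utilities of the return, logarithmic in $H$ for a threshold, and exponential in $H$ for an inner product (Proposition 4.4). Over all rewards, the dependence on $H,\alpha,d,\varepsilon$ is tight up to constants (Theorem 4.5).
3. **Bounded generalized coverage ratio.** The guarantee against covered targets extends to no non-additive reward (Theorem 5.2).

The upper bounds are information-theoretic, and their role is to show that the lower bounds are sharp. As in [MNK+24], they take the sample large enough for corruption to dominate. The lower bounds hold for every sample size.

### 1.1 Related Work

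**Corruption robust RL and RLHF**: For additive rewards in linear MDPs, Zhang et al. [ZCZS22] proved a lower bound $\Omega(Hd\varepsilon)$ and an upper bound $\tilde O(H^2d\sqrt{\alpha\varepsilon})$. Nika et al. [NMK+26] extended [MNK+24] to several agents, keeping linear rewards. Ni and Lai [NL26] treat a non-additive objective, conditional value-at-risk, in an online model where labels are flipped and transitions are clean. We know of no earlier result relating the cost of corruption to the structure of a general trajectory-based reward.

**Trajectory-based rewards**: Zhan et al. [ZUK+24] handle such rewards on clean data. Their concentrability lower bounds arise from uncertainty about the reward, whereas ours hold for a known reward. Ren and Xie [RX26] study offline learning from trajectory-level supervision, including nonlinear aggregation of per-step rewards. Our algorithm follows the pessimistic model-based scheme of [US22, ZUK+24], with minimum-distance confidence sets [DL88]. The generalized coverage ratio comes from [GNOP24].

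**Factorization norms**: Linial and Shraibman [LS09] used an approximate $\gamma_2$ norm to bound communication complexity. Its semidefinite dual is standard [LSŠ08]. Edmonds, Nikolov and Ullman [ENU20] turned dual witnesses into hard distributions for local differential privacy. We turn them into transition kernels, and combine this with the usual two-point argument for contamination [CGR18]. The logarithmic growth for triangular matrices, used in one example, is classical [KP70].

## 2 Preliminaries

**Linear MDP**: The state space $\mathcal S$ and action space $\mathcal A$ are finite, the horizon is $H\ge2$, and the initial distribution is known. Action sets may depend on the state, since they can be padded with duplicates. As in [JYWJ20],
$$P^\star_h(s'\mid s,a)=\phi(s,a)^\top\mathbf m_h(s').$$
The map $\phi$ into $\mathbb R^d$ is known, $\|\phi\|_2\le1$, and the unknown measures satisfy $\|\mathbf m_h(\mathcal S)\|_2\le\sqrt d$. For a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$, the vector $\phi(\tau)\in\mathbb R^{Hd}$ stacks the $H$ features.

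**Reward**: A known map $\ell:\mathcal S\times\mathcal A\to\mathcal Z$ labels each step with a letter from a finite alphabet. A reward is a function $R:\mathcal Z^H\to[0,1]$ of the resulting word. Taking $\ell$ to be the identity gives all trajectory-based rewards; the labels let us discuss one reward across many MDPs. We call $R$ *additive* if $R(z)=\sum_hg_h(z_h)$.

The true reward $R_{\theta^\star}$ belongs to a known class $\{R_\theta=\psi^\top\theta:\theta\in\Theta\}$ of such functions, where $\psi:\mathcal Z^H\to\mathbb R^k$ and $\Theta$ is compact. A *known reward* is the case $\psi=R$, $\Theta=\{1\}$.

**Policy**: Policies may be randomized and history-dependent. A Markov policy uses only $(h,s_h)$. Let $V^\pi(P,\theta)$ be the expectation of $R_\theta$ under $\pi$ and $P$. The gap of $\hat\pi$ against a target $\pi$ is
$$\mathrm{SubOpt}(\hat\pi,\pi)=V^\pi(P^\star,\theta^\star)-V^{\hat\pi}(P^\star,\theta^\star).$$

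### 2.1 Offline RLHF

The clean data are $N$ independent tuples $(\tau^0,\tau^1,o)$. The two trajectories are drawn independently from behavior policies $\mu_0,\mu_1$. Writing $\chi=\psi(\tau^1)-\psi(\tau^0)$, we have $\mathbb P(o=1\mid\tau^0,\tau^1)=\sigma(\chi^\top\theta^\star)$, where $\sigma$ is the sigmoid. With $v^{\otimes2}=vv^\top$, define
$$\Sigma^{\rm diff}_{\mu_0,\mu_1}=\mathbb E\,\chi^{\otimes2},\qquad\Sigma^{\rm avg}_{\mu_0,\mu_1}=\mathbb E\,(\phi(\tau^0)+\phi(\tau^1))^{\otimes2},\qquad\Sigma_\pi=\mathbb E_\pi\,\phi(\tau)^{\otimes2}.$$
These are the matrices of [MNK+24], where the reward features $\psi(\tau)$ coincide with $\phi(\tau)$.

Let $q_h$ be the law of $(s_h,a_h,s_{h+1})$, averaged over the two behavior policies, and let $\Lambda_h=\mathbb E_{q_h}\phi(s_h,a_h)^{\otimes2}$.

### 2.2 Contamination Model

An adversary sees the clean data and replaces at most $\varepsilon N$ tuples by arbitrary tuples. Unless stated otherwise, $0<\varepsilon<1$.

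A *pair of instances* consists of two linear MDPs that differ only in their transitions, with a common known reward and a common behavior policy $\mu_0=\mu_1=\mu$. Each has its own target, which is an optimal policy unless stated otherwise. The pair *forces gap $g$* if there is an attack such that, for every $N$, every learner has expected gap at least $g$ in one of the two instances.

### 2.3 The Factorization Norm of a Reward

Let $\|Q\|_\infty$ be the largest absolute entry of a matrix $Q$, and let $\|Q\|_1$ be the sum of its absolute entries. For $t>0$, define
$$\gamma_2(Q)=\min_{Q[x,y]=\langle u_x,v_y\rangle}\ \max_x\|u_x\|_2\,\max_y\|v_y\|_2,\qquad K_t(A)=\min_Q\big\{\|A-Q\|_\infty+t\gamma_2(Q)\big\}.$$
Both are norms. We use the following consequences of the definitions.

- For $0<c\le1$, we have $K_{ct}\ge cK_t$.
- Neither norm increases if rows are deleted or repeated, zero rows are added, or the columns are replaced by any family of convex combinations of columns.
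- If $Q$ has at most $n$ distinct rows, then $\gamma_2(Q)\le\sqrt n\|Q\|_\infty$.

Fix a cut $h\in[H-1]$. Write words as $xy$, with prefix $x\in\mathcal Z^h$ and suffix $y\in\mathcal Z^{H-h}$. Let $\mathbf 0$ be the suffix that repeats a fixed default letter.

A *lottery* is a distribution over suffixes whose first letter is deterministic. A *menu* $M$ is a finite nonempty set of lotteries, representing the options of an agent at step $h+1$. We identify a suffix with the menu containing only its point mass. For a finite family $Y$ of menus, let
$$A_Y[x,M]=\max_{\mathcal L\in M}\mathbb E_{y\sim\mathcal L}R(xy)-R(x\mathbf 0),\qquad x\in\mathcal Z^h,\ M\in Y.$$

**Definition 2.1.** Let $\Gamma_h(R,t)=K_t(A_Y)$, where $Y$ is the set of all suffixes. Let $\Gamma^\star_h(R,t)=\sup_YK_t(A_Y)$, where $Y$ ranges over all finite families of menus.

Thus $\Gamma_h$ is a norm of the matrix $R(xy)-R(x\mathbf 0)$, and $\Gamma_h\le\Gamma_h^\star\le1$.

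## 3 Trajectory-Based Rewards with Uniform Coverage

All our upper bounds use the following procedure. Write $\hat{\mathbb E}$ for the average over the observed data, and $\hat q_h$ for the empirical version of $q_h$.

> **Algorithm 1: Pessimism over minimum-distance sets**
>
> **Input:** the corrupted data and $\varepsilon$.
>
> 1. Let $\hat\Theta$ contain all $\theta\in\Theta$ with
> $$\sup_w\big|\hat{\mathbb E}\big[\operatorname{sgn}(w^\top\chi)\,(\mathbb 1\{o=1\}-\sigma(\theta^\top\chi))\big]\big|\le3\varepsilon.$$
> 2. Let $\hat{\mathcal P}$ contain all transition models that are linear in $\phi$ and satisfy, for every $h<H$,
> $$\sum_{s,a,s'}\big|\hat q_h(s,a,s')-\hat q_h(s,a)P_h(s'\mid s,a)\big|\le6\varepsilon.$$
> 3. Return
> $$\hat\pi\in\arg\max_\pi\ \min_{P\in\hat{\mathcal P},\,\theta\in\hat\Theta}\big\{V^\pi(P,\theta)-\hat{\mathbb E}R_\theta(\tau^1)\big\}.$$

The *plug-in variant* instead returns an optimal policy for an arbitrary member of $\hat{\mathcal P}\times\hat\Theta$. If either set is empty, the output is arbitrary. For a sufficiently large absolute constant $C$, put
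$$N_0(\varepsilon)=C\big(k+|\mathcal S|^2|\mathcal A|+\log(H/\delta)\big)/\varepsilon^2.$$

**Assumption 3.1 (Uniform coverage).** We have $\|\psi\|_2\le1$, $\Sigma^{\rm diff}_{\mu_0,\mu_1}\succeq\xi I$, and $\Lambda_h\succeq\xi I$ for every $h<H$.

Up to rescaling $\xi$, the condition on $\Lambda_h$ follows from the condition on $\Sigma^{\rm avg}$ in [MNK+24].

**Theorem 3.2.** *Suppose Assumption 3.1 holds and $N\ge N_0(\varepsilon)$. With probability at least $1-\delta$, Algorithm 1 has gap $O(H\varepsilon/\xi)$ against every policy.*

The proof is in Appendix A. Uniform coverage determines every transition in total variation, so the form of the reward plays no role.

## 4 Low Relative Condition Number

The next assumption combines Assumptions 4.1 and 4.4 of [MNK+24].

**Assumption 4.1 (Relative condition number).** For some $\alpha\ge1$, the policy $\pi$ satisfies
$$\text{(i)}\quad\Sigma^{\rm diff}_{\pi,\mu_1}\preceq\alpha\,\Sigma^{\rm diff}_{\mu_0,\mu_1},\qquad\qquad\text{(ii)}\quad\Sigma_\pi\preceq\alpha\,\Sigma^{\rm avg}_{\mu_0,\mu_1}.$$

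We call such a policy *covered*. Throughout this section and its proofs, $t=\sqrt{\alpha\varepsilon}$.

**Theorem 4.2 (Lower bound for every reward).** *Fix any reward $R$, any cut $h$ and any $\alpha\ge36$.*

*(a) Some pair of instances with reward $R$ forces gap $\Gamma_h(R,t)/110$. In both instances every policy is covered, and the optimal target is Markov.*

*(b) Some pair of instances with reward $R$ and covered optimal targets forces gap $\Gamma^\star_h(R,t)/110$. If $\alpha\ge36|\mathcal Z|^h$, the pair can be chosen so that every policy is covered.*

The proof is in Appendix B. The idea is to perturb the transitions along feature directions that the behavior policy explores with probability $\varepsilon/4$, so that the adversary can erase the evidence. The perturbation correlates the suffix with the prefix. The state forgets the prefix, but the reward remembers it.

Validity of the transitions limits the perturbation in the norm dual to $\|\cdot\|_\infty$. Coverage limits it in the norm dual to $\gamma_2$. Together these two constraints describe the dual ball of $K_t$.

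**Theorem 4.3 (Upper bounds).** *Let $N\ge N_0(\varepsilon)$. With probability at least $1-\delta$, the following hold.*

*(a) Against every covered Markov policy, Algorithm 1 has gap at most*
$$13t+11\sup_{\theta\in\Theta}\sum_{h<H}\Gamma_h(R_\theta,t).$$

*(b) If every policy is covered, then against every policy the plug-in variant has gap at most*
$$18t+22\sup_{\theta\in\Theta}\sum_{h<H}\Gamma^\star_h(R_\theta,t).$$

*(c) Against every covered policy, Algorithm 1 has gap at most $13t+11Ht\sqrt d$.*

*For a known reward, the first term of each bound can be omitted.*

Consider a known reward, covered Markov targets and $\alpha\ge36$. By parts (a) of the two theorems, the best guarantee valid for all finite linear MDPs and all sufficiently large samples lies between
$$\frac1{110}\max_h\Gamma_h(R,t)\qquad\text{and}\qquad11\sum_h\Gamma_h(R,t).$$
Parts (b) give the corresponding characterization for history-dependent optimal policies, when every policy is covered and $\alpha\ge36|\mathcal Z|^{H-1}$.

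We next evaluate these quantities for some specific rewards.

**Proposition 4.4.** *Let $\mathcal Z=\{0,1\}$ with default letter $0$, and let $H=2n\ge4$. Let $z',z''$ be the two halves of a word $z$, and let $|z|$ be its number of ones. The following bounds hold, with each expression truncated at $1$.*

| Reward | $\max_h\Gamma_h$ | $\max_h\Gamma_h^\star$ |
|---|---|---|
| $u(\lvert z\rvert/H)$, with $u:[0,1]\to[0,1]$ 1-Lipschitz | $O(t)$ | $O(t)$ |
| Threshold: $\mathbb 1\{\lvert z\rvert>n\}$ | $\Theta(t\log H)$ | $\Theta(t\log H)$ |
| Copy: $\mathbb 1\{z'=z''\}$ | $O(t)$ | $\Theta(t2^{H/4})$ |
| Inner product: $\langle z',z''\rangle\bmod2$ | $\Theta(t2^{H/4})$ | $\Theta(t2^{H/4})$ |

For the inner product, corrupting a $2^{-H/2}$ fraction of the data forces a constant gap, although every policy is covered with $\alpha=36$. The copy reward shows that $\Gamma_h$ and $\Gamma^\star_h$ can differ exponentially. In particular, Theorem 4.3(a) is false without its restriction on the target.

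By Theorem 4.3(c), these exponential examples require exponentially many features. The next theorem shows that part (c) is sharp in every dimension $d\ge5$.

**Theorem 4.5.** *Let $H\ge2$, $d\ge5$ and $\alpha\ge3$. For some known reward, a pair of $d$-dimensional instances with covered, optimal Markov targets forces gap $\Omega(\min\{1,H\sqrt{\alpha d\varepsilon}\})$.*

These costs come from corrupted trajectories. If only the feedback is corrupted, use $\varepsilon'=\varepsilon/(H^2d)$ in step 2 of Algorithm 1 and take $N\ge N_0(\varepsilon')$. The proof of Theorem 4.3(c) then gives gap $O(t)$ for every reward.

## 5 Bounded Generalized Coverage Ratio

The last guarantee of [MNK+24] keeps Assumption 4.1(i) and replaces (ii) by a condition on the mean feature.

**Assumption 5.1 (Generalized coverage).** The target $\pi$ satisfies $\mathbb E_\pi\phi(\tau)=\Sigma^{\rm avg}_{\mu_0,\mu_1}v$ for some $v$ with $\|v\|_2^2<\nu$.

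Define the *interaction* of a reward by
$$\iota(R)=\max_h\ \max_{x,x',y,y'}\big\{R(xy)+R(x'y')-R(xy')-R(x'y)\big\}.$$
It vanishes for additive rewards. Conversely, suppose $\iota(R)=0$. Then $R(z_1\cdots z_h\mathbf 0)-R(z_1\cdots z_{h-1}\mathbf 0)$ depends only on $h$ and $z_h$, so $R$ is additive by telescoping.

**Theorem 5.2.** *Let $\varepsilon=0$. There are pairs of instances as follows, whose targets satisfy Assumption 5.1 with $\nu=1$ and Assumption 4.1(i) with $\alpha=2$.*

*(a) For every non-additive $R$, a pair with $d=2$ forces gap $\iota(R)/4>0$ against Markov targets, which need not be optimal.*

*(b) For every $H\ge2$ and some reward, a pair with $d=5$ forces gap $1/6$ against optimal targets.*

In both constructions, given in Appendix C, the target and the behavior policy have exactly the same mean features.

## 6 Conclusion

The three coverage assumptions of [MNK+24] behave differently once rewards depend on whole trajectories. Uniform coverage handles every bounded reward, and generalized coverage handles no non-additive reward. A relative condition number leads to a cost described by an approximate factorization norm.

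One case is not characterized reward by reward: a history-dependent optimal policy that is the only policy assumed covered. There the gap lies between $\Omega(\max_h\Gamma_h^\star)$ and, in dimension $d$, $O(H\sqrt{\alpha d\varepsilon})$. It also remains open whether our upper bounds can be attained efficiently for structured rewards, or with a sample size independent of $|\mathcal S|$.

## References

[CGR18] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

[DL88] D. Donoho, R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

[ENU20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[GNOP24] G. Gabbianelli, G. Neu, N. Okolo, M. Papini. Offline primal-dual reinforcement learning for linear MDPs. *AISTATS*, 2024.

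[JYWJ20] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[KP70] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[LS09] N. Linial, A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 2009.

[LSŠ08] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[MNK+24] D. Mandal, A. Nika, P. Kamalaruban, A. Singla, G. Radanović. Corruption robust offline reinforcement learning with human feedback. arXiv, 2024.

[NL26] X. Ni, L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. arXiv:2609.38938.

[NMK+26] A. Nika, D. Mandal, P. Kamalaruban, A. Singla, G. Radanović. Corruption-robust offline multi-agent reinforcement learning from human feedback. arXiv:2603.28281.

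[RX26] X. Ren, T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531.

[US22] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.

[VW96] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[ZCZS22] X. Zhang, Y. Chen, X. Zhu, W. Sun. Corruption-robust offline reinforcement learning. *AISTATS*, 2022.

[ZUK+24] W. Zhan, M. Uehara, N. Kallus, J. Lee, W. Sun. Provable offline preference-based reinforcement learning. *ICLR*, 2024.

## A Missing Proofs from Section 3

Write $\Delta_h=P_h^\star-P_h$, and abbreviate $\|\Delta_h(\cdot\mid s_h,a_h)\|_1$ by $\|\Delta_h\|_1$. Expectations $\mathbb E_\pi$ are under the true transitions. Define
$$e_\pi(\theta)=\big|(\theta^\star-\theta)^\top(\mathbb E_\pi\psi-\mathbb E_{\mu_1}\psi)\big|.$$

Let $\tau_h$ be the history through $(s_h,a_h)$. For a matrix $U$ indexed by histories and next states, put
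$$T^\pi_h(U)=\mathbb E_\pi\sum_{s'}\Delta_h(s'\mid s_h,a_h)\,U[\tau_h,s'].$$
Since $\Delta_h(\cdot\mid s,a)$ sums to zero, adding a constant to any row of $U$ does not change $T_h^\pi(U)$. Replacing $P$ by $P^\star$ one step at a time gives
$$V^\pi(P^\star,\theta)-V^\pi(P,\theta)=\sum_{h<H}T_h^\pi(U_h^\pi),\tag{1}$$
where $U^\pi_h[\tau_h,s']\in[0,1]$ is the expectation of $R_\theta$ when $\pi$ continues from $(\tau_h,s')$ under $P$.

### A.1 The Confidence Sets

**Lemma A.1.** *Let $N\ge N_0(\varepsilon)$. With probability at least $1-\delta$, the set $\hat{\mathcal P}\times\hat\Theta$ contains $(P^\star,\theta^\star)$, and each of its members satisfies*
$$\mathbb E|(\theta^\star-\theta)^\top\chi|\le36\varepsilon,\qquad\mathbb E_{q_h}\|\Delta_h\|_1\le15\varepsilon\quad(h<H).\tag{2}$$
*On the same event, for every policy $\pi$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}(\hat\pi,\pi)\le4\varepsilon+\max_{P\in\hat{\mathcal P},\,\theta\in\hat\Theta}\Big\{e_\pi(\theta)+\sum_{h<H}T_h^\pi(U_h^\pi)\Big\}.\tag{3}$$
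*For a known reward, the terms $4\varepsilon$ and $e_\pi$ can be omitted.*

*Proof.* The functions averaged in step 1 are products from two bounded VC-subgraph classes of dimension $O(k)$. The rewards $R_\theta$ form another such class. The uniform-entropy bound [VW96, Theorems 2.6.7 and 2.14.1] and McDiarmid's inequality give uniform deviations $O(\sqrt{(k+\log(1/\delta))/N})$ for both families on clean data.

The clean empirical transition laws have $\ell_1$ error $O(\sqrt{(|\mathcal S|^2|\mathcal A|+\log(H/\delta))/N})$. For $N\ge N_0(\varepsilon)$, all these errors are at most $\varepsilon$ with probability at least $1-\delta$.

After corruption, the averages in step 1 are within $3\varepsilon$ of their expectations, and
$$|\hat{\mathbb E}R_\theta(\tau^1)-\mathbb E_{\mu_1}R_\theta|\le2\varepsilon,\qquad\|\hat q_h-q_h\|_1\le3\varepsilon.$$
Hence $\theta^\star\in\hat\Theta$ and $P^\star\in\hat{\mathcal P}$.

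For $\theta\in\hat\Theta$, choosing $w=\theta^\star-\theta$ gives $\mathbb E|\sigma(\chi^\top\theta^\star)-\sigma(\chi^\top\theta)|\le6\varepsilon$. Both arguments lie in $[-1,1]$, where $\sigma'\ge1/6$. This proves the first bound in (2).

For $P\in\hat{\mathcal P}$, the triangle inequality gives $\mathbb E_{\hat q_h}\|\Delta_h\|_1\le12\varepsilon$. Since $\|\Delta_h\|_1\in[0,2]$, replacing $\hat q_h$ by $q_h$ costs at most $3\varepsilon$. This proves the second bound.

Finally, the definition of $\hat\pi$ implies
$$V^{\hat\pi}(P^\star,\theta^\star)-\hat{\mathbb E}R_{\theta^\star}(\tau^1)\ge\min_{P,\theta}\{V^\pi(P,\theta)-\hat{\mathbb E}R_\theta(\tau^1)\}.$$
Replace the two empirical means by their expectations and apply (1) to obtain (3). For a known reward, the empirical means cancel and $e_\pi=0$. ∎

### A.2 Proof of Theorem 3.2

Let $u=\theta^\star-\theta$. By (2) and $\|\chi\|_2\le2$,
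$$\xi\|u\|_2^2\le\mathbb E(u^\top\chi)^2\le72\varepsilon\|u\|_2.$$
Thus $e_\pi(\theta)\le2\|u\|_2\le144\varepsilon/\xi$.

Since $\Delta_h$ is linear in $\phi$,
$$\Delta_h(\cdot\mid s,a)=\mathbb E_{(\tilde s,\tilde a)\sim q_h}\big[\phi(s,a)^\top\Lambda_h^{-1}\phi(\tilde s,\tilde a)\,\Delta_h(\cdot\mid\tilde s,\tilde a)\big].$$
The scalar weight has absolute value at most $1/\xi$. Hence $\|\Delta_h(\cdot\mid s,a)\|_1\le15\varepsilon/\xi$ everywhere, and $|T_h^\pi(U_h^\pi)|\le15\varepsilon/\xi$. Substitute into (3) and use $\xi\le1$. ∎

## B Missing Proofs from Section 4

### B.1 Tools for the Lower Bounds

We index the two instances by $\omega\in\{-1,+1\}$. In every construction, each feature is a probability vector and each coordinate of $\mathbf m_h$ is a probability distribution. Coordinates unused at a step receive arbitrary distributions. The linear MDP conditions then hold automatically.

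When $\mu_0=\mu_1=\mu$, independence gives $\Sigma^{\rm avg}_{\mu,\mu}\succeq2\Sigma_\mu$. Assumption 4.1(ii) therefore follows from
$$\mathbb E_\pi F^2\le2\alpha\,\mathbb E_\mu F^2\qquad\text{for every }F=w^\top\phi(\tau).\tag{4}$$
Assumption 4.1(i) holds whenever the law of $\psi$ under $\pi$ is at most $\alpha$ times its law under $\mu$.

**Lemma B.1.** *Consider a pair with optimal targets in which the two gaps of every policy sum to at least $G$. Suppose the two laws of a behavior trajectory agree outside a set of probability at most $\varepsilon/4$. Then the pair forces gap $G/4$.*

*Proof.* Call a tuple exceptional if either of its trajectories lies in that set. By Markov's inequality, with probability at least $1/2$ there are at most $\varepsilon N$ exceptional tuples. On this event the adversary replaces each of them by one fixed tuple. Otherwise it does nothing.

The event has the same probability in both instances. Given the event, the observed data have the same law, because the reward is common. Gaps against optimal targets are nonnegative, so the two expected gaps sum to at least $G/2$. ∎

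**Lemma B.2.** *Let $A$ be an $X\times Y$ matrix with rows $A_x$, and let $t_0>0$. There are distributions $p$ on $X$ and $q$ on $Y$, and vectors $D_x\in\mathbb R^Y$ with $\|D_x\|_1\le1$, such that*
$$\mathbb E_{x\sim p}\langle D_x,A_x\rangle=\tfrac12K_{t_0}(A),\qquad\mathbb E_{x\sim p}\langle D_x,g\rangle^2\le t_0^2\,\mathbb E_{y\sim q}\,g_y^2\quad\text{for all }g\in\mathbb R^Y.$$

*Proof.* If $A=0$, take $D=0$. Otherwise, norm duality gives a nonzero matrix $Z$ such that $\langle A,Z\rangle=K_{t_0}(A)$ and
$$\langle Q,Z\rangle\le K_{t_0}(Q)\le\min\{\|Q\|_\infty,\ t_0\gamma_2(Q)\}\qquad\text{for all }Q.$$
Thus $\|Z\|_1\le1$, and $\sum_{x,y}Z[x,y]\langle u_x,v_y\rangle\le t_0$ for all unit vectors $u_x,v_y$.

Maximizing the last sum is a semidefinite program over Gram matrices with unit diagonal. The identity is strictly feasible, so strong duality holds and the dual optimum is attained. It provides weights $\kappa_x,\kappa'_y\ge0$ with $\sum_x\kappa_x+\sum_y\kappa'_y\le2t_0$ and
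$$2f^\top Zg\le\sum_x\kappa_xf_x^2+\sum_y\kappa'_yg_y^2\qquad\text{for all }f,g.$$
Rows with $\kappa_x=0$ must vanish, and we omit them from the following sums. Taking $f_x=(Zg)_x/\kappa_x$ gives
$$\sum_x(Zg)_x^2/\kappa_x\le\sum_y\kappa'_yg_y^2.$$
Normalize $\kappa$ and $\kappa'$ to distributions $p_0$ and $q$. The product of the normalizing constants is at most $t_0^2$, so
$$\sum_x(Zg)_x^2/p_0(x)\le t_0^2\,\mathbb E_q\,g_y^2.$$

Choose a distribution $p$ with $p(x)\ge\frac12(p_0(x)+\|Z_x\|_1)$, which is possible since $\|Z\|_1\le1$. Set $D_x=Z_x/(2p(x))$, with $0/0=0$. Then $\|D_x\|_1\le1$ and $\mathbb E_p\langle D_x,A_x\rangle=\langle A,Z\rangle/2$. Moreover,
$$\mathbb E_p\langle D_x,g\rangle^2=\sum_x\frac{(Zg)_x^2}{4p(x)}\le t_0^2\,\mathbb E_q\,g_y^2.\qquad∎$$

### B.2 Proof of Theorem 4.2

Fix a finite family $Y$ of menus containing $\mathbf 0$, and let $A=A_Y$. By keeping one optimal lottery per prefix, we may assume that each menu has at most $|\mathcal Z|^h$ lotteries. Put $\lambda=\varepsilon/4$ and $t_0=t/10$, and take $p,q,D$ from Lemma B.2.

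**The instances.** The initial state is a context $c$, which carries a prefix $x_c$ and a vector $D_c\in\mathbb R^Y$. There are two kinds of context.

- For each prefix $x$, a *main context* has probability $(1-\lambda)p(x)$, prefix $x$ and vector $D_x$.
- For each $M\in Y$, a *probe context* has probability $\lambda q(M)$, an arbitrary fixed prefix, and the $M$th standard basis vector.

During the first $h$ steps, the state retains $c$ and the labels spell $x_c$. There is no choice before step $h$. At step $h$, the actions $a\in\{-1,0,1\}$ share a label and have features
$$\phi(c,a)=(1-\|D_c\|_1)\,e_\perp+\sum_{M\in Y}\sum_{b=\pm1}\frac{|D_c(M)|+ab\,D_c(M)}2\,e_{M,b},\tag{5}$$
where $e_\perp$ and the $e_{M,b}$ are distinct coordinate vectors. These features are probability vectors, and $\phi(c,a)\le2\phi(c,0)$ coordinatewise.

The states at step $h+1$ are the menus. In instance $\omega$, the coordinate $e_{M,\omega}$ leads to $M$, while $e_{M,-\omega}$ and $e_\perp$ lead to $\mathbf 0$.

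At state $M$, the agent chooses a lottery in $M$ and emits its first letter. The transition then draws the rest of the suffix, and the remaining states spell it without further choices. Every state-action pair outside step $h$ has its own feature coordinate.

**The behavior policy.** At step $h$, the policy $\mu$ plays $0$ in main contexts and a uniform action in probe contexts. At step $h+1$, we use one of two rules. Under the *optimal rule*, it chooses a fixed optimal lottery for $x_c$. Under the *uniform rule*, it chooses uniformly from the menu.

**The gap.** By (5), playing $a$ in context $c$ and then continuing optimally has value
$$\beta_c+\frac{a\omega}2\langle D_c,A_{x_c}\rangle,\qquad\text{where }\ \beta_c=R(x_c\mathbf 0)+\frac12\sum_M|D_c(M)|\,A[x_c,M].$$
The optimal value in either instance is therefore $\mathbb E\beta_c+\frac12\mathbb E|\langle D_c,A_{x_c}\rangle|$. Our target attains it by playing $a=\omega\operatorname{sgn}\langle D_c,A_{x_c}\rangle$ and then following the optimal rule.

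For any fixed policy, the law of $(c,a)$ does not depend on $\omega$. Its two values thus sum to at most $2\mathbb E\beta_c$, and its two gaps sum to at least
$$\mathbb E|\langle D_c,A_{x_c}\rangle|\ge\frac{1-\lambda}2K_{t_0}(A)\ge\frac3{80}K_t(A).$$
The transition under action $0$ does not depend on $\omega$. The behavior laws therefore agree outside probe contexts, and Lemma B.1 shows that the pair forces gap $\frac3{320}K_t(A)$.

**Coverage.** Fix $\omega$ and a policy $\pi$. Suppose that, after every history, the probabilities with which $\pi$ chooses lotteries are at most $B\ge1$ times those of $\mu$. We show that $\pi$ is covered if $\alpha\ge36B$.

Write a trajectory as $(c,a,\zeta)$, where $\zeta$ is the part after step $h$. We have $\phi(c,a)\le2\phi(c,0)$, and $\mu$ plays $0$ with probability at least $1/3$ in every context. Hence
$$\mathbb P_\pi(c,\zeta)\le6B\,\mathbb P_\mu(c,0,\zeta).\tag{6}$$
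The word is determined by $(c,\zeta)$, so Assumption 4.1(i) holds for any reward features $\psi$.

Now let $F=w^\top\phi(\tau)$, with step-$h$ block $w_h$, and put $g_M=\frac12w_h^\top(e_{M,1}-e_{M,-1})$. By (5),
$$F(c,a,\zeta)=F(c,0,\zeta)+a\langle D_c,g\rangle.$$
Inequality (6) and Lemma B.2 give
$$\mathbb E_\pi F^2\le12B\,\mathbb E_\mu F^2+2(t_0^2+\lambda)\,\mathbb E_{M\sim q}\,g_M^2.\tag{7}$$

Consider the probe context $c$ for $M$. Under $\mu$, the event that action $\omega$ is played and leads to $M$ has conditional probability $1/3$. The corresponding event for action $0$ has probability at least $1/6$. The continuation $\zeta$ has the same law given either event. Therefore
$$\mathbb E_\mu[F^2\mid c]\ge\tfrac16\,\mathbb E_\zeta\big[F(c,\omega,\zeta)^2+F(c,0,\zeta)^2\big]\ge\tfrac1{12}\,g_M^2.$$
Averaging over probe contexts yields $\mathbb E_q\,g_M^2\le(12/\lambda)\mathbb E_\mu F^2$. Substituting into (7),
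$$\mathbb E_\pi F^2\le\Big(12B+24+\frac{24t_0^2}\lambda\Big)\mathbb E_\mu F^2=(12B+24+0.96\alpha)\,\mathbb E_\mu F^2\le2\alpha\,\mathbb E_\mu F^2.$$
This proves (4).

**Choice of $Y$.** For (a), let $Y$ be the set of suffixes. Every menu is a singleton, so $B=1$ for every policy and the target is Markov.

For (b), choose $Y$ with $\frac3{320}K_t(A_Y)\ge\Gamma^\star_h(R,t)/110$, which is possible because $3/320>1/110$. Under the optimal rule, the target has $B=1$. Under the uniform rule, every policy has $B\le|\mathcal Z|^h$. ∎

### B.3 Proof of Theorem 4.3

We work on the event of Lemma A.1 and fix $(P,\theta)\in\hat{\mathcal P}\times\hat\Theta$.

**Lemma B.3.** *For every covered policy $\pi$ and every matrix $U$,*
$$e_\pi(\theta)\le9t,\qquad|T_h^\pi(U)|\le11K_t(U),\qquad|T_h^\pi(U)|\le11t\sqrt d\,\|U\|_\infty.$$

*Proof.* We have $|(\theta^\star-\theta)^\top\chi|\le2$, so (2) bounds its second moment by $72\varepsilon$. Jensen's inequality and Assumption 4.1(i) give $e_\pi(\theta)\le\sqrt{72}\,t\le9t$.

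The step-$h$ block of Assumption 4.1(ii), together with (2) and $\|\Delta_h\|_1\le2$, gives
$$\mathbb E_\pi\phi(s_h,a_h)^{\otimes2}\preceq4\alpha\Lambda_h,\qquad\mathbb E_{q_h}\|\Delta_h\|_1^2\le30\varepsilon.\tag{8}$$

For any matrix $Q$, choose a factorization $Q[\tau_h,s']=\langle u_{\tau_h},v_{s'}\rangle$ with $\|u_{\tau_h}\|_2\le1$ and $\|v_{s'}\|_2\le\gamma_2(Q)$. By linearity, $\sum_{s'}\Delta_h(s'\mid s,a)v_{s'}=W\phi(s,a)$ for a fixed matrix $W$. The norm of this vector is at most $\gamma_2(Q)\|\Delta_h\|_1$. By (8),
$$|T_h^\pi(Q)|^2\le\mathbb E_\pi\|W\phi\|_2^2\le4\alpha\,\mathbb E_{q_h}\|W\phi\|_2^2\le120\,t^2\gamma_2(Q)^2.$$
Also $|T_h^\pi(U-Q)|\le2\|U-Q\|_\infty$. Minimizing over $Q$ proves the second claim.

For the third claim, write $\Delta_h(s'\mid s,a)=\phi(s,a)^\top w_{s'}$. Let $\Lambda_h^\dagger$ be the pseudoinverse and $\|v\|_\Lambda=(v^\top\Lambda v)^{1/2}$. Almost surely under $q_h$, we have $|\phi^\top w|\le\|w\|_{\Lambda_h}\|\phi\|_{\Lambda_h^\dagger}$. Applying this to one factor in $\|w\|^2_{\Lambda_h}=\mathbb E_{q_h}(\phi^\top w)^2$ gives
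$$\|w\|_{\Lambda_h}\le\mathbb E_{q_h}\big[|\phi^\top w|\,\|\phi\|_{\Lambda_h^\dagger}\big].$$
Since $\mathbb E_{q_h}\|\phi\|^2_{\Lambda_h^\dagger}\le d$, (8) and Cauchy–Schwarz imply
$$\mathbb E_\pi\|\Delta_h\|_1\le2\sqrt\alpha\sum_{s'}\|w_{s'}\|_{\Lambda_h}\le2\sqrt\alpha\,\mathbb E_{q_h}\big[\|\Delta_h\|_1\|\phi\|_{\Lambda_h^\dagger}\big]\le\sqrt{120d}\,t.\qquad∎$$

**Parts (a) and (c).** Part (c) follows from (3), Lemma B.3 and $\varepsilon\le t$.

For (a), let $\pi$ be Markov, and let $x$ be the word of $\tau_h$. Under $(\pi,P)$, the law of the suffix given $(\tau_h,s')$ depends only on $s'$. Thus
$$U_h^\pi[\tau_h,s']-R_\theta(x\mathbf 0)=\sum_y\mathbb P(y\mid s')\big(R_\theta(xy)-R_\theta(x\mathbf 0)\big).$$
This matrix arises from the one defining $\Gamma_h$ by selecting or repeating rows and averaging columns. Its $K_t$ norm is therefore at most $\Gamma_h(R_\theta,t)$. Lemma B.3 and (3) prove (a).

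**Part (b).** Let $(P,\theta)$ be the model chosen by the plug-in variant. Let $\hat V$ be its optimal value, and let $\hat U_h[\tau_h,s']$ be its optimal expected reward after $(\tau_h,s')$.

Each deterministic continuation policy from $s'$ induces a lottery. These finitely many lotteries form a menu $M_{s'}$ that does not depend on $\tau_h$. For $Y=\{M_{s'}\}_{s'}$ and reward $R_\theta$, we thus have $\hat U_h[\tau_h,s']-R_\theta(x\mathbf 0)=A_Y[x,M_{s'}]$. Lemma B.3 gives
$$|T_h^\pi(\hat U_h)|\le11\,\Gamma^\star_h(R_\theta,t)\qquad\text{for every }\pi.$$

Telescoping the Bellman optimality equations of this model along a trajectory of $(\pi,P^\star)$ yields
$$V^\pi(P^\star,\theta)\le\hat V+\sum_hT_h^\pi(\hat U_h).$$
Equality holds for $\hat\pi$, which we take to be optimal after every history. Hence
$$\mathrm{SubOpt}(\hat\pi,\pi)\le e_\pi(\theta)+e_{\hat\pi}(\theta)+\sum_h\big(T_h^\pi(\hat U_h)-T_h^{\hat\pi}(\hat U_h)\big)\le18t+22\sum_h\Gamma_h^\star(R_\theta,t).$$
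For a known reward, the two $e$ terms vanish. ∎

### B.4 Proof of Proposition 4.4

**Upper bounds.** We use $K_t(A)\le\min\{\|A\|_\infty,t\gamma_2(A)\}$. Subtracting $R(x\mathbf 0)$ changes $\gamma_2$ by at most $1$, so it suffices to consider the uncentered matrices.

For a Lipschitz utility, each menu value is a 1-Lipschitz function of $r=|x|/H$. Extend it to a 1-Lipschitz function $v:[0,1]\to[0,1]$. The identity
$$v(r)=v(0)+\int_0^1\mathbb 1\{s\le r\}\,v'(s)\,ds$$
is a Hilbert-space factorization with both norms at most $\sqrt2$.

For the threshold, each menu value is a nondecreasing function of $|x|$ with values in $[0,1]$. It is therefore a convex combination of columns of the matrix $\mathbb 1\{i\ge j\}$, with $0\le i,j\le H+1$. Splitting by the highest binary digit at which $i$ and $j$ differ writes this matrix as a sum of $O(\log H)$ matrices of the form
$$\mathbb 1\{i\in I\}\,\mathbb 1\{j\in J\}\,\mathbb 1\{f(i)=g(j)\}.\tag{9}$$
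Each such matrix has $\gamma_2\le1$.

For the copy reward, $R(xy)$ itself has the form (9) at every cut, so $\Gamma_h\le2t$. For both the copy reward and the inner product, $R(xy)$ has at most $2^n$ distinct rows at every cut. The same is then true of every $A_Y$, so $\Gamma_h^\star\le t2^{n/2}$.

**Lower bounds.** For $m\times m$ matrices, Cauchy–Schwarz gives $\langle Q,Z\rangle\le m\|Z\|_{\rm op}\gamma_2(Q)$. Consequently, for $Z\ne0$,
$$K_t(A)\ge\langle A,Z\rangle\,\min\Big\{\frac1{\|Z\|_1},\ \frac t{m\|Z\|_{\rm op}}\Big\}.\tag{10}$$
We apply this at the cut $h=n$.

For the threshold, take prefixes of weight $i$ and suffixes of weight $n+1-j$, for $i,j\in[n]$. The resulting submatrix is $\mathbb 1\{i\ge j\}$. Let $Z_{ij}=1/(i-j)$ for $i\ne j$, with zero diagonal. Hilbert's inequality states that $\|Z\|_{\rm op}\le\pi$. Also
$$\langle A,Z\rangle=\tfrac12\|Z\|_1=\sum_{l=1}^{n-1}\frac{n-l}l=\Theta(n\log n).$$
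Thus (10) gives $\Omega(\min\{1,t\log n\})$.

For the inner product, let $m=2^n$ and $Z=2A-\mathbf 1\mathbf 1^\top$. This is a Hadamard matrix, so $\|Z\|_{\rm op}=\sqrt m$ and $\|Z\|_1=m^2$. Since $\langle A,Z\rangle=(m^2-m)/2\ge m^2/4$, (10) gives $\frac14\min\{1,t\sqrt m\}$.

For the copy reward, associate with each nonzero $w\in\{0,1\}^n$ the menu of all suffixes $y$ for which $\langle y,w\rangle$ is odd. On nonzero prefixes, $A_Y$ is the inner-product matrix with its zero row and zero column removed. The preceding bound therefore applies to $\Gamma_n^\star$. ∎

### B.5 Proof of Theorem 4.5

Let $n$ be the largest power of two with $2n+1\le d$, so that $n\ge\max\{2,d/5\}$. Let $X\subset\{\pm1\}^n$ consist of the nonconstant rows of the Sylvester–Hadamard matrix and their negatives. Every $x\in X$ has zero sum. For uniform $x\in X$,
$$\mathbb Ex=0,\qquad\mathbb Exx^\top=\frac{nI-\mathbf 1\mathbf 1^\top}{n-1}\preceq2I.$$
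Put $J=\lfloor H/2\rfloor$, $\lambda=\varepsilon/4$ and $\eta=\min\{1/J,\sqrt{\alpha n\lambda}\}$.

**The instances.** An episode consists of $J$ blocks of two steps. A block begins at a fresh uniform state $x\in X$. The *ordinary actions* $a\in\{-1,0,1\}$ have label $x$ and feature
$$\phi(x,a)=(1-\eta)e_\perp+\frac\eta{2n}\sum_{i\in[n]}\sum_{b=\pm1}(1+abx_i)\,e_{i,b}.$$
There are also $2n$ *probe actions*, with features $e_{i,b}$ and the label "probe".

In instance $\omega$, the coordinate $e_{i,\omega}$ leads to outcome $i$, and all other coordinates lead to outcome $0$. The second step of the block emits the outcome as its label, offers no choice and has feature $e_\perp$. If $H$ is odd, the last step is idle and also has feature $e_\perp$.

An ordinary action produces outcome $i$ with probability $\frac\eta{2n}(1+a\omega x_i)$, and outcome $0$ with probability $1-\eta/2$.

The first block containing a probe or a nonzero outcome decides the reward. A probe gives reward $0$. An ordinary action followed by outcome $i$ gives reward $(1+x_i)/2$. If no block decides, the reward is $1/2$. On words that cannot occur, set the reward to $0$.

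With probability $1-\lambda$, the behavior policy plays $0$ throughout. Otherwise it plays independent uniform probes in all blocks. This is a history-dependent policy, since its first action reveals which case applies.

**The gap.** In an undecided episode, an ordinary action contributes $\eta a\omega/4$ in expectation to $R-\frac12$, and a probe contributes $-\frac12$. The probability of reaching block $j$ undecided is at most $(1-\eta/2)^{j-1}$, with equality if no probes are used.

The Markov policy $\pi_\omega$ that always plays $a=\omega$ is therefore optimal. Its value is $(1+G)/2$, where
$$G=1-(1-\eta/2)^J\ge\eta J/4.$$
For any fixed policy, undecided histories have the same probabilities in both instances. Its two values thus sum to at most $1$, and its two gaps sum to at least $G$.

The behavior laws agree on trajectories without probes. By Lemma B.1, the pair forces gap at least
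$$\eta J/16=\Omega\big(\min\{1,H\sqrt{\alpha d\varepsilon}\}\big).$$

**Coverage.** Under $\pi_\omega$, the reward is $1$ with probability $G$ and $1/2$ otherwise. If action $0$ is always played, it is $1$ with probability $G/2$ and $1/2$ with probability $1-G$. The law of $\psi=R$ under $\pi_\omega$ is thus at most $2/(1-\lambda)\le3$ times its law under $\mu$. This proves Assumption 4.1(i).

Let $F=w^\top\phi(\tau)$. If $w_j$ is the part of $w$ for the first step of block $j$, put $g_j(i)=\frac12w_j^\top(e_{i,1}-e_{i,-1})$ and $S=\sum_j\|g_j\|_2^2$.

When action $0$ is always played, $F$ equals a constant $F_0$. Under $\pi_\omega$,
$$F=F_0+\frac{\omega\eta}n\sum_j\langle x^{(j)},g_j\rangle,$$
where the $x^{(j)}$ are independent and uniform on $X$.

Under uniform probes $(i_j,b_j)$, the value of $F$ is a function of the indices $i_j$ plus $\sum_jb_jg_j(i_j)$. Averaging first over the signs shows that its second moment is at least $S/n$. Hence
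$$\mathbb E_{\pi_\omega}F^2\le F_0^2+\frac{2\eta^2}{n^2}S,\qquad\mathbb E_\mu F^2\ge(1-\lambda)F_0^2+\frac\lambda nS.$$
Since $\eta^2\le\alpha n\lambda$, inequality (4) follows. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.2

When all features are probability vectors, the all-ones vector in $\mathbb R^{Hd}$ satisfies $\mathbf 1^\top\phi(\tau)=H$. Therefore
$$\Sigma^{\rm avg}_{\mu,\mu}\,\frac{\mathbf 1}{4H}=\mathbb E_\mu\phi(\tau),\qquad\Big\|\frac{\mathbf 1}{4H}\Big\|_2^2=\frac d{16H}.$$
For $d\le5$, any target with the same mean features as $\mu$ thus satisfies Assumption 5.1 with $\nu=1$.

**Part (a).** Choose a cut $h$ and words $x,x',y,y'$ attaining $\iota(R)$. Use two coordinates $e_1,e_{-1}$. The initial state selects $x$ or $x'$ uniformly, and the first $h$ labels spell that prefix. Before step $h$, the two chains have features $e_1$ and $e_{-1}$, respectively.

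At step $h$, action $a\in\{-1,1\}$ has feature $e_a$ after $x$ and $e_{-a}$ after $x'$. Action $0$ has feature $(e_1+e_{-1})/2$ after either prefix. In instance $\omega$, the coordinate $e_\omega$ leads to a chain spelling $y$, and $e_{-\omega}$ leads to a chain spelling $y'$. These chains have features $e_1$ and $e_{-1}$, respectively.

The behavior policy plays $0$. It produces the four words $xy,xy',x'y,x'y'$ uniformly, and its data law does not depend on $\omega$. Call its value $\beta$.

The target plays $\omega$. It produces $xy$ and $x'y'$ uniformly, so its value is $\beta+\iota(R)/4$. Its word law is at most twice that of the behavior policy. Both policies have mean feature $(1/2,1/2)$ at every step. Both coverage conditions therefore hold.

For every action, averaging over $\omega$ makes the suffix uniform on $\{y,y'\}$. The two values of any policy thus sum to $2\beta$, and its two gaps sum to $\iota(R)/2$. The learner's output has the same law in both instances, so one expected gap is at least $\iota(R)/4$.

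**Part (b).** Use the construction of Appendix B.5 with $n=2$, $\lambda=0$ and $\eta=1/J$. The two data laws now coincide. Since $\mathbb Ex=0$, the optimal policy $\pi_\omega$ has the same mean features as $\mu$. Its reward law is at most twice that under $\mu$.

The two gaps of every policy sum to at least
$$G=1-\Big(1-\frac1{2J}\Big)^J\ge1-e^{-1/2}>\frac13.$$
One of the two expected gaps is therefore at least $1/6$. ∎
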